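\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HL}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Randomly kicked feedforward chains of excitable\\ FitzHugh-Nagumo neurons:\\ a cube-root law for low-frequency filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what the infinite chain of kicked FitzHugh-Nagumo cells of Ambrosio and Mintchev does to an irregular spike train. We assume explicit parameter conditions under which the rest state is a node and a kick from rest fires the cell. We also assume that consecutive input kicks are separated by a sufficiently large dead time. The timescale parameter need not be small, and the input need not be close to periodic. We prove that every spike reaches every site, and that the spike times at site $j$ are given by a Hopf-Lax formula with error $O(\log j)$, uniformly in the input. For stationary ergodic input of finite variance, the variance of the interspike intervals decreases monotonically to zero down the chain. For renewal input with finite moments, such as a Poisson train with dead time, their standard deviation is asymptotic to a constant times $j^{-1/3}$, and their rescaled law converges to Chernoff's distribution. The node condition is sharp: just past the transition to a spiral sink, there are traveling waves of arbitrarily low frequency that carry any binary message unchanged.
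\end{abstract}

\section{Introduction}

A nerve impulse travels at a speed that depends on how far the medium has recovered from earlier impulses. An irregular spike train is therefore reshaped as it propagates, and one would like to know what remains of its timing far from the source. Ambrosio and Mintchev~\cite{AM} proposed a simple setting for such questions. It is a chain $\{S_j\}_{j\ge1}$ of excitable FitzHugh-Nagumo (FHN) cells, in which each spike of a cell kicks the recovery variable of the next one:
\begin{equation}\label{E:model}\tag{FHN FFC}
S_j:\qquad
\begin{cases}
\eps u_t=f(u)-v,\qquad f(u)=3u-u^3,\\
v_t=u-c-A\sum_n\delta(t-t^{j-1}_n).
\end{cases}
\end{equation}
The input times $t^0_n$ are prescribed. For $j\geq1$, the spike times $t^j_n$ are the times at which $S_j$ meets the half-line $\Sigma=\{u=0,\ v<0\}$.

The analysis in~\cite{AM} concerns equally spaced kicks. For small $\eps$ and a long forcing period, it gives a locally stable periodic traveling wave (TW). Simulations there also indicate that the chain acts as a \emph{filter}, in that firing patterns become simpler from site to site. Its authors propose stochastic forcing, for instance by a Poisson train, and a rest state of spiral type as directions for further study.

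The present article establishes a filtering property for irregular forcing of low frequency, and finds the law that it obeys. For renewal input, the fluctuations of the interspike intervals at $S_j$ have size $j^{-1/3}$ and are organized on a scale of $j^{2/3}$ spikes. Their limit law depends on the input only through its mean and variance. The effect is nonlinear, since linear diffusive averaging of independent intervals would give the size $j^{-1/4}$.

The qualitative picture goes back to the formal kinematic theory of pulse trains. Miller and Rinzel~\cite{MR} described propagation through a dispersion relation, and Horikawa~\cite{Hor} studied how a change in the intervals travels along an FHN fiber. Elphick, Meron, Rinzel and Spiegel~\cite{EMRS} derived approximate equations for widely spaced pulses. They found a single stable train of each speed when recovery is monotone, and many when it is oscillatory. Our distinction between node and spiral is a rigorous counterpart of theirs.

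Rigorous results on chains have focused on periodic signals. Lanford and Mintchev~\cite{LM} studied the stability of TWs in chains of phase oscillators, and Fernandez and Mintchev~\cite{FM} proved global stability and wave generation in a piecewise affine chain. For reaction-diffusion systems, Burgers and Hamilton-Jacobi equations are known to govern slow modulations of wave trains~\cite{DSSS}. Alexopoulos and de Rijk~\cite{AdR1,AdR2} justified such a description for all time, for bounded phase modulations of small gradient. A renewal train is outside these regimes, because its phase is a random walk and its local period fluctuates by an amount of order one from each spike to the next. The limit that we obtain is known from the inviscid Burgers equation with white noise data~\cite{Bur,Gro,AE} and from statistics~\cite{Che,KP}. What is new here is its derivation from the neuronal equations.

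The main obstacle is that a cell remembers all of its earlier kicks, with no control on the sign of their influence. Thus the comparison principle behind the theory of monotone schemes~\cite{CL} is not available. Nor can the memory be discarded: the resulting error bound grows linearly in $j$, whereas the relevant fluctuations of the spike times are of order $j^{1/3}$. We replace comparison by two exponential sums of the spike times, with exponents on either side of the Hopf-Cole value. One of them almost decreases down the chain, and the other almost increases.

\subsection{Notations, definitions, and standing assumptions}

The unforced cell has the rest state $E=(c,f(c))$, which a kick sends to $E_A=(c,f(c)-A)$. We assume
\begin{gather}
-\sqrt3<c<-1,\qquad \eps>0,\qquad A>2+f(c)+|c|\sqrt\eps, \tag{H1}\label{H1}\\
\eps<\eps_c:=\tfrac94(c^2-1)^2. \tag{H2}\label{H2}
\end{gather}
Condition \eqref{H1} ensures that a kick from rest fires the cell. Condition \eqref{H2} says that $E$ is a node, with eigenvalues $-\Lambda<-\lambda<0$ determined by $\lambda+\Lambda=3(c^2-1)/\eps$ and $\lambda\Lambda=1/\eps$. Both hold for the values $\eps=0.1$, $c=-1.2$, $A=1$ simulated in~\cite{AM}.

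A \emph{train} is an increasing sequence $(t_n)_{n\in\Z}$. It has \emph{dead time} $T$ if all its intervals $t_n-t_{n-1}$ are at least $T$. We write $I^j_n=t^j_n-t^j_{n-1}$ for the intervals at site $j$. Each cell is taken at \emph{steady state}: its trajectory is the limit, as $m\to-\infty$, of the trajectory that is at rest until kick number $m$. The existence of this limit at every site is part of our results. A solution is a \emph{TW with time shift} $\beta$ if $t^j_n=t^0_n+j\beta$ for all $n$ and $j$. The TW is \emph{regular of period} $\alpha$ if all its intervals equal $\alpha$.

\subsection{Plan of the article}

Section~\ref{sec:results} states the results. Section~\ref{sec:cell} reduces the chain to an exact recursion for the spike times, and Section~\ref{sec:HL} proves the Hopf-Lax formula. Sections~\ref{sec:filter} and~\ref{sec:chernoff} treat stationary and renewal forcing. Section~\ref{sec:spiral} deals with the spiral sink, and Section~\ref{sec:conclusion} lists what remains open.

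\section{Main results}\label{sec:results}

\subsection{Arbitrary forcing}

The regular TWs determine the fate of every train with a large enough dead time.

\begin{thm}\label{thm:HL}
Assume \eqref{H1} and \eqref{H2}. There are constants $T_0<T_*$ and $C$, depending only on $(\eps,c,A)$, with the following properties.
\begin{enumerate}
\item[(a)] For each $\alpha\ge T_0$ there is a regular TW of period $\alpha$. Its time shift $\beta(\alpha)$ is a smooth function with $\beta'<0$ and $\beta''>0$.
\item[(b)] For any input with dead time $T_*$, each kick produces exactly one spike at each site, and $I^j_n\geq T_0$ for all $n$ and $j$. Moreover, for all $n\in\Z$ and $j\ge1$,
\begin{equation}\label{E:HL}
\Big|\,t^j_n-\max_{m\le n}\Big\{t^0_m+\inf_{\alpha\ge T_0}\big[(n-m)\alpha+j\beta(\alpha)\big]\Big\}\Big|\le C\log(2+j).
\end{equation}
\end{enumerate}
\end{thm}

\subsection{Stationary forcing}

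The variance of the intervals is a Lyapunov function down the chain.

\begin{thm}\label{thm:filter}
Assume \eqref{H1} and \eqref{H2}. Let $(I^0_n)$ be a stationary sequence with $I^0_n\ge T_*$, mean $\mu$ and finite variance. Then $(I^j_n)_n$ is stationary with mean $\mu$ for every $j$, and the following hold.
\begin{enumerate}
\item[(a)] $\Var I^{j+1}_0\le\Var I^j_0$, with equality only if $I^j_0=I^j_1$ almost surely.
\item[(b)] If the input is ergodic, then $\Var I^j_0\to0$. The state of $S_{j+1}$ at its $n$-th kick and the delay $t^{j+1}_n-t^j_n$ converge in probability to those of the regular TW of period $\mu$.
\end{enumerate}
If instead $(I^0_n)$ is a deterministic periodic pattern with $I_n^0\geq T_*$ and average $\mu$, then $\sup_n|I^j_n-\mu|$ tends to zero exponentially in $j$.
\end{thm}

\subsection{Renewal forcing}

Let $B$ be a standard two-sided Brownian motion, and set
\[
Z(\xi)=\argmax_{s\in\R}\{B(s)-(s-\xi)^2\}-\xi,\qquad \xi\in\R .
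\]
For each $\xi$ the maximizer is almost surely unique~\cite{KP}. The law of $Z(0)$ is \emph{Chernoff's distribution}~\cite{Che}. It is symmetric and non-Gaussian, with variance approximately $0.2636$~\cite{GW}.

\begin{thm}\label{thm:chernoff}
Assume \eqref{H1} and \eqref{H2}. Let the $I^0_n\ge T_*$ be independent and identically distributed, with mean $\mu$, variance $\sigma^2>0$ and finite moments of all orders. Put
\[
N_j=\big(2\sigma\beta''(\mu)\,j\big)^{2/3},\qquad \chi_j=\Big(\frac{4\sigma^2}{\beta''(\mu)\,j}\Big)^{1/3}.
\]
Then, as $j\to\infty$,
\[
\Big(\frac{I^j_{\lfloor \xi N_j\rfloor}-\mu}{\chi_j}\Big)_{\xi\in\R}\longrightarrow\big(Z(\xi)\big)_{\xi\in\R}
\]
in the sense of finite-dimensional distributions, and $\Var I^j_0\sim\chi_j^2\,\Var Z(0)$.
\end{thm}

This covers a Poisson train of any rate with dead time at least $T_*$. The paths of $Z$ are sawtooth curves with slope $-1$ and upward jumps~\cite{Gro}. In the limit, then, the train consists of long runs in which the intervals shorten linearly, separated by abrupt lengthenings.

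\subsection{A rest state of spiral type}

\begin{thm}\label{thm:spiral}
Assume \eqref{H1} and $\eps>\eps_c$. Assume also that the unforced orbit of $E_A$ meets the closure of $\Sigma$ only once and tends to $E$. Then for every $T$ there are disjoint compact intervals $J_0,J_1\subset[T,\infty)$ such that each sequence $(b_n)\in\{0,1\}^\Z$ is carried by a TW with $I^0_n\in J_{b_n}$ for all $n$. Independent fair bits give a stationary ergodic input for which $\Var I^j_0$ is positive and independent of $j$.

If \eqref{H1} holds at $\eps=\eps_c$, then these assumptions hold for all $\eps>\eps_c$ close enough to $\eps_c$.
\end{thm}

For $c=-1.2$ and $A=1$, for example, Theorems~\ref{thm:HL}--\ref{thm:chernoff} apply for every $\eps<0.4356$, and filtering fails just above this value.

\begin{rem}
We do not compute $T_*$, and we do not claim that it is close to the critical period $\alpha_0\approx8.5$ observed in~\cite{AM}. Our results do not cover the mixed-mode oscillations found there, in which some kicks fail, or Poisson trains without dead time.
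\end{rem}

\section{Response of a single cell}\label{sec:cell}

Conditions \eqref{H1} and \eqref{H2} are in force through Section~\ref{sec:chernoff}. Let $\varphi_t$ be the unforced flow and put $\Phi_t(z)=\varphi_t(E_A+z)-E$. A cell kicked at the state $E+z$ is at $E+\Phi_t(z)$ a time $t$ later. The eigenvector at $E$ for the eigenvalue $-\lambda$ is $\mathbf e=(-\lambda,1)$.

\begin{lem}\label{lem:cell}
There is a neighborhood $\mathcal U$ of $0$ with the following properties.
\begin{enumerate}
\item[(a)] For $z\in\mathcal U$, the orbit of $E_A+z$ tends to $E$ and meets the closure of $\Sigma$ exactly once. It does so transversally, at a time $L(z)$ that is analytic in $z$. This part also holds when $\eps=\eps_c$.
\item[(b)] As $t\to\infty$, the function $\Psi(t,z)=e^{\lambda t}\Phi_t(z)$ converges to a limit $P(z)\mathbf e$, uniformly on $\mathcal U$ and together with all derivatives in $(t,z)$. Moreover $P(0)>0$.
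\item[(c)] $\nabla L(0)\cdot\mathbf e>0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By continuous dependence and the local stability of $E$, it suffices to treat $z=0$. On $[c,0]$ we have $f\ge-2$. Hence, while $u\le0$ and $v<-2$, the variable $u$ increases and $dv/du\le\eps(u-c)/(-2-v)$. Integrating and using \eqref{H1},
\[
(v+2)^2\ge(A-2-f(c))^2-\eps c^2>0 .
\]
So the orbit is a graph over $[c,0]$ and crosses $\Sigma$ transversally.

While $u\geq0$ we have $v_t\ge|c|$ and $f(u)\le2$, so $u$ must return to $0$. At the first return, $-v=\eps u_t\le0$. If $v=0$ there, then $\eps u_{tt}=c<0$ and $u$ has a strict local maximum, which is impossible. Thus $v>0$, and $v$ keeps increasing as long as $u>c$. The orbit must reach $u=c$. Otherwise, either $v\to\infty$, which forces $u$ below $c$, or the orbit is bounded and $v$ has a positive limit. The second case is excluded because the only nonempty invariant subset of a horizontal line is $\{E\}$, and $f(c)<0$.

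Now let $\xi_1=u-c$, $\xi_2=v-f(c)$ and $m=\xi_1+\Lambda\xi_2$. A direct computation gives
\[
m_t=-\lambda m+\eps^{-1}(-3c\,\xi_1^2-\xi_1^3)\ge-\lambda m\qquad\text{when }\xi_1\le0 .
\]
Also $u_t<0$ when $\xi_1=0<\xi_2$. So the sector $\{\xi_1\le0,\ m>0\}$ is forward invariant, and the orbit enters it on reaching $u=c$. In this sector $\xi_2$ is positive and nonincreasing, and $|\xi_1|\le\Lambda\xi_2$. Hence the orbit is bounded, never meets $u=0$ again, and tends to $E$. We have not used $\lambda\neq\Lambda$.

(b) Near $E$ write the equation as $y_t=\mathcal Jy+\mathcal N(y)$, with $\mathcal N(y)=O(|y|^2)$. For $y(0)$ in a small complex ball we have $|y(t)|\le Ce^{-\lambda t}|y(0)|$. Let $\Pi$ be the spectral projection onto $\mathbf e$. By variation of constants,
\[
e^{\lambda t}y(t)\longrightarrow\Pi\Big(y(0)+\int_0^\infty e^{\lambda s}\mathcal N(y(s))\,ds\Big)
\]
uniformly on that ball. Choose $t_1$ with $\Phi_{t_1}(0)$ inside the ball, and take $y(0)=\Phi_{t_1+s}(z)$ for $(s,z)$ in a small complex neighborhood of the origin. Then the holomorphic functions $(s,z)\mapsto\Psi(t+s,z)$ converge uniformly as $t\to\infty$. The limit is a multiple of $\mathbf e$ and does not depend on $s$. Cauchy's estimates give the convergence of the derivatives. Finally, $(\Lambda-\lambda)P(0)=\lim e^{\lambda t}m(t)$. This is positive because $e^{\lambda t}m$ is positive and nondecreasing in the sector.

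(c) The time to reach $\Sigma$ decreases at unit rate along orbits, and the vector field at $E_A$ is $(A/\eps,0)$. Hence $\partial_uL(0)=-\eps/A$. The orbit from a point $(c,v_0)$ near $E_A$ is a graph $v=V(u,v_0)$ with $\partial_{v_0}V>0$, and its travel time is $\int_c^0\eps\,du/(f(u)-V)$. Hence $\partial_vL(0)>0$, and (c) follows.
\end{proof}

We now put the chain in a normal form. Let $\mathbb D$ be the closed unit disc in $\R^2$ and $L_0=L(0)$. For a constant $T_0$ to be chosen, set
\begin{equation}\label{E:scaling}
h^j_n=\lambda(t^j_n-nT_0-jL_0),\qquad x^j_n=h^j_n-h^j_{n-1}=\lambda(I^j_n-T_0).
\end{equation}

\begin{prop}\label{prop:normal}
For each $\eta\in(0,\frac14)$ there are $T_0>0$, $\kappa\in(0,\eta]$, and smooth functions $F:[0,\infty)\times\mathbb D\to\mathbb D$ and $G(x,z)=e^{-x}+\widetilde G(x,z)$ such that
\begin{equation}\label{E:small}
|\partial^\gamma F(x,z)|+|\partial^\gamma\widetilde G(x,z)|\le\eta e^{-x}\qquad\text{for }|\gamma|\le2,
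\end{equation}
and the following holds. If $x^j_n\ge0$ for all $n$, then the steady state of $S_{j+1}$ exists, has exactly one spike per kick, and satisfies
\begin{equation}\label{E:rec}
h^{j+1}_n=h^j_n+\kappa\,G(x^j_n,z^j_{n-1}),\qquad z^j_n=F(x^j_n,z^j_{n-1}).
\end{equation}
Here $(z^j_n)_n$ is the unique solution in $\mathbb D$ of the second equation.
\end{prop}

\begin{proof}
Let $\kappa_0=\lambda P(0)\nabla L(0)\cdot\mathbf e$, which is positive. Write $L(y)-L_0=L_1(y)\cdot y$, with $L_1$ smooth and $L_1(0)=\nabla L(0)$. Then
\[
\lambda\big(L(\Phi_t(z))-L_0\big)=\kappa_0e^{-\lambda t}H(t,z),\qquad H=\lambda\kappa_0^{-1}L_1(e^{-\lambda t}\Psi)\cdot\Psi .
\]
By Lemma~\ref{lem:cell}, $H(t,z)\to P(z)/P(0)$ with all derivatives. For $\nu>0$, define $\kappa=\kappa_0e^{-\lambda T_0}$ and
\[
F(x,z)=\nu^{-1}\Phi_{T_0+x/\lambda}(\nu z),\qquad G(x,z)=e^{-x}H(T_0+x/\lambda,\nu z).
\]
Choosing first $\nu$ small and then $T_0$ large, we obtain \eqref{E:small}, $\kappa\le\eta$, $\nu\mathbb D\subset\mathcal U$ and $T_0>\max_{\nu\mathbb D}L$.

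Write the state of $S_{j+1}$ just before its $n$-th kick as $E+\nu z^j_n$. If $z^j_n\in\mathbb D$, the cell spikes exactly once before the next kick, at time $t^j_n+L(\nu z^j_n)$. This gives \eqref{E:rec}. The maps $F(x,\cdot)$ are uniform contractions of $\mathbb D$, which gives the steady state and the uniqueness.
\end{proof}

Until the end of Section~\ref{sec:HL}, the letter $C$ and the symbols $O(\cdot)$ and $\asymp$ refer to absolute constants, valid for all sufficiently small $\eta$. We will require $\eta$ to be smaller than finitely many absolute constants. This fixes $T_0$, and we set $T_*=T_0+3/\lambda$. Thus a dead time $T_*$ means $x^0_n\ge3$.

Let $\bar z(p)$ be the fixed point of $F(p,\cdot)$, and let $g(p)=G(p,\bar z(p))$. By \eqref{E:small} and implicit differentiation,
\begin{equation}\label{E:g}
|\bar z^{(i)}(p)|+|g^{(i)}(p)-(-1)^ie^{-p}|\le C\eta e^{-p},\qquad i=0,1,2 .
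\end{equation}
If $x^0_n\equiv p$, then \eqref{E:rec} translates the train by the same amount at each site. We obtain a regular TW with
\begin{equation}\label{E:beta}
\beta(\alpha)=L_0+\lambda^{-1}\kappa\,g\big(\lambda(\alpha-T_0)\big),
\end{equation}
and \eqref{E:g} proves Theorem~\ref{thm:HL}(a).

\section{Propagation of arbitrary trains}\label{sec:HL}

\subsection{The variational problem}

For $w\ge0$, $\tau>0$ and an increasing sequence $h$, define
\[
\ell(w)=\inf_{p\ge0}\{g(p)+pw\},\qquad\psi_k(\tau)=\tau\ell(k/\tau),\qquad\HL_\tau h(n)=\max_{k\ge0}\{h_{n-k}+\psi_k(\tau)\}.
\]
Put $w_p=-g'(p)$. By \eqref{E:g}, the function $\ell$ is concave and nondecreasing, with $\ell(0)=0$ and $\ell\le2$. It is constant on $[w_0,\infty)$, where $\frac34<w_0<2$. Furthermore,
\[
\ell'(w_p)=p,\qquad\ell''(w_p)=-1/g''(p)\quad(p>0),\qquad\partial_\tau\psi_k=g(\ell'(k/\tau))\in[0,2],
\]
with the conventions $\ell'(0)=\infty$ and $g(\infty)=0$. It follows that
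\begin{equation}\label{E:lip}
e^{-\ell'}\text{ and }g\circ\ell'\text{ are $C$-Lipschitz on }[0,\infty),\qquad e^{-\ell'(w)}\asymp\min(w,1).
\end{equation}

\begin{lem}\label{lem:max}
Let $h$ be strictly increasing, $\tau\ge1$, $q\ge2$ and $k_q=\lceil w_q\tau\rceil$. Every maximizer $k$ for $\HL_\tau h(n)$ satisfies $k\le3\tau$ and
\begin{equation}\label{E:loc}
\frac{(k-w_q\tau)^2}{C\tau}\le h_{n-k}-h_{n-k_q}+q(k-k_q)+q .
\end{equation}
If $k$ and $k'$ are maximizers at $n-1$ and $n$ respectively, then
\begin{equation}\label{E:slope}
\ell'\Big(\frac{k+1}\tau\Big)\le\HL_\tau h(n)-\HL_\tau h(n-1)\le\psi_{k'}-\psi_{k'-1}\le\ell'\Big(\frac{k'-1}\tau\Big),
\end{equation}
where the upper bounds require $k'\ge1$.
\end{lem}

\begin{proof}
Since $\psi_k$ is constant for $k\ge2\tau$, a maximizer has $k\le 2\tau+1\le3\tau$. We have $\ell''\le-\frac12$ on $(0,w_0)$ and $w_q<\frac14$. Together with concavity, this gives
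\[
\psi_k-qk\le\tau\big(\ell(w_q)-qw_q\big)-\frac{(k-w_q\tau)^2}{C\tau}\qquad\text{for }0\le k\le3\tau .
\]
Since $\ell$ is nondecreasing, $\psi_{k_q}-qk_q\ge\tau(\ell(w_q)-qw_q)-q$. Comparing the maximizer $k$ with $k_q$ now gives \eqref{E:loc}. For \eqref{E:slope}, use $k+1$ as a competitor at $n$ and $k'-1$ as a competitor at $n-1$.
\end{proof}

\subsection{Two almost monotone sums}

We first prove the Hopf-Lax formula under an a priori lower bound on the intervals.

\begin{prop}\label{prop:HL}
Let $h^0,\dots,h^j$ satisfy \eqref{E:rec}, with $j\geq1$ and $x^i_n\ge\frac12$ for all $n$ and all $i\le j$. Then
\[
\sup_n|h^j_n-\HL_{\kappa j}h^0(n)|\le C\log(2+\kappa j).
\]
\end{prop}

\begin{proof}
Fix $n$ and $\theta\in\{\frac12,2\}$. Put $\tau_i=1+\kappa(j-i)$ and
\[
M_i=\sum_{k\ge0}\exp\big(\theta[h^i_{n-k}+\psi_k(\tau_i)]\big).
\]
For $k\ge2\tau_i$ the ratio of consecutive terms is at most $e^{-1/4}$, so the sum converges. We claim that for $i<j$,
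\begin{equation}\label{E:mono}
M_{i+1}\le(1+C\kappa/\tau_i)M_i\quad\text{if }\theta=2,\qquad M_{i+1}\ge(1-C\kappa/\tau_i)M_i\quad\text{if }\theta=\tfrac12 .
\end{equation}

\smallskip\noindent\textbf{Notation.}
Fix $i$ and write $\tau=\tau_i$, $M=M_i$. Let $W_k$ be the $k$-th term of $M$. We count backwards from $n$, writing $x_k,z_k$ for $x^i_{n-k},z^i_{n-k}$. Thus $z_k=F(x_k,z_{k+1})$. Set
\[
G_k=G(x_k,z_{k+1}),\quad p_k=\psi_{k+1}(\tau)-\psi_k(\tau),\quad\rho_k=e^{-p_k},\quad s_k=e^{-x_k},\quad r_k=s_k/\rho_k .
\]
Then $W_{k+1}=r_k^\theta W_k$. We have $p_k=\ell'(w)$ for some $w\in(k/\tau,(k+1)/\tau)$. So \eqref{E:lip} and concavity give $\rho_0\le C/\tau$ and $0\le\rho_{k+1}-\rho_k\le C/\tau$. Consequently, if $|a(p)|+|a'(p)|\le Ce^{-p}$ and $|\omega_k|\le2$, summation by parts yields
\begin{equation}\label{E:parts}
\sum_{k\geq0} a(p_k)\big(W_{k+1}\omega_{k+1}-W_k\omega_k\big)=O(M/\tau).
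\end{equation}

For $\theta=2$ let $d_k=\rho_k(r_k-1)^2$ and $\gamma_\theta=-\frac12$. For $\theta=\frac12$ let $d_k=\rho_k(\sqrt{r_k}-1)^2$ and $\gamma_\theta=1$. In both cases,
\begin{equation}\label{E:alg}
s_k-\rho_k=\gamma_\theta d_k+\rho_k\frac{r_k^\theta-1}\theta,\qquad(s_k-\rho_k)^2\le4d_k .
\end{equation}
The sum $D=\sum_kW_kd_k$ is finite, since $W_kd_k\le C(W_k+W_{k+1})$. Call $k$ \emph{near} if $|x_k-p_k|\le1$, and \emph{far} otherwise. Then
\begin{equation}\label{E:nearfar}
d_k\asymp\rho_k(x_k-p_k)^2\quad\text{for near }k,\qquad\rho_k(1+r_k+r_k^\theta)\le Cd_k\quad\text{for far }k .
\end{equation}
The term $\gamma_\theta D$ has the sign needed for \eqref{E:mono}. We must show that it absorbs the memory of the cell.

\smallskip\noindent\textbf{Quadratic memory terms.}
Let $\zeta_k=z_k-\bar z(p_k)$ and $\hat\zeta_k=z_{k+1}-\bar z(p_k)$. Both have norm at most $2$. By \eqref{E:small} and \eqref{E:g},
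\begin{equation}\label{E:zeta}
\hat\zeta_k=\zeta_{k+1}+O(1/\tau),\qquad|\zeta_k|\le C\eta\big(|s_k-\rho_k|+|\hat\zeta_k|\big).
\end{equation}
Consider $Q=\sum_kW_k\rho_k|\hat\zeta_k|^2\leq 4M$. A far term is at most $CW_kd_k$. For near $k$ we have $W_k\rho_k\le CW_{k+1}\rho_{k+1}$, so \eqref{E:alg} and \eqref{E:zeta} bound the $k$-th term by
\[
CW_{k+1}\big(d_{k+1}+\eta^2\rho_{k+1}|\hat\zeta_{k+1}|^2+1/\tau\big).
\]
Hence $Q\le CD+C\eta^2Q+CM/\tau$, and for small $\eta$ we get $Q\le C(D+M/\tau)$. Since $|G_k-g(p_k)|\le C(|s_k-\rho_k|+\rho_k|\hat\zeta_k|)$, it follows that
\begin{equation}\label{E:second}
\sum_kW_k\big(G_k-g(p_k)\big)^2\le C(D+M/\tau).
\end{equation}

\smallskip\noindent\textbf{Linear memory terms.}
Define the row vector $b(p)=\partial_z\widetilde G\,(\mathrm{Id}-\partial_zF)^{-1}$, evaluated at $(p,\bar z(p))$, and put
\[
\Gamma_p(x,z)=\widetilde G(x,z)+b(p)\big(F(x,z)-z\big),\qquad a(p)=-\partial_x\Gamma_p(p,\bar z(p)).
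\]
The functions $a,a',b,b'$ are all $O(\eta e^{-p})$. The choice of $b$ makes $\partial_z\Gamma_p$ vanish at $(p,\bar z(p))$. We claim that
\begin{multline}\label{E:corrector}
\widetilde G(x_k,z_{k+1})-\widetilde G(p_k,\bar z(p_k))\\
=a(p_k)\frac{r_k^\theta-1}\theta+b(p_k)\big(r_k^\theta\hat\zeta_k-\zeta_k\big)+O\big(\eta(d_k+\rho_k|\hat\zeta_k|^2)\big).
\end{multline}
For far $k$, each explicit term is $O(\eta d_k)$ by \eqref{E:nearfar}. For near $k$, apply Taylor's formula to $\Gamma_{p_k}$ at $(p_k,\bar z(p_k))$. It shows that the left side of \eqref{E:corrector} equals
\[
a(p_k)(p_k-x_k)+b(p_k)(\hat\zeta_k-\zeta_k)+O\big(\eta\rho_k((x_k-p_k)^2+|\hat\zeta_k|^2)\big).
\]
Replacing $p_k-x_k=\log r_k$ by $(r_k^\theta-1)/\theta$, and $\hat\zeta_k$ by $r_k^\theta\hat\zeta_k$, adds errors of the same order. This proves \eqref{E:corrector}.

Add the identity in \eqref{E:alg} to \eqref{E:corrector}, multiply by $W_k$, and sum over $k$. Note that
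\[
W_k(r_k^\theta-1)=W_{k+1}-W_k,\qquad W_k(r_k^\theta\hat\zeta_k-\zeta_k)=W_{k+1}\zeta_{k+1}-W_k\zeta_k+O(W_{k+1}/\tau).
\]
By \eqref{E:parts} and the bound on $Q$, we obtain
\begin{equation}\label{E:first}
\sum_kW_k\big(G_k-g(p_k)\big)=\gamma_\theta D+O(\eta D+M/\tau).
\end{equation}

\smallskip\noindent\textbf{Conclusion.}
In passing from $i$ to $i+1$, the term $W_k$ is multiplied by $e^{\theta\Delta_k}$, where
\[
\Delta_k=\kappa G_k-\int_{\tau-\kappa}^\tau g(\ell'(k/\tau'))\,d\tau'=\kappa\big(G_k-g(p_k)+O(1/\tau)\big).
\]
Here we used that $g\circ\ell'$ is Lipschitz, and constant on $[2,\infty)$. Since $|\Delta_k|\le C\kappa$, we have $e^{\theta\Delta_k}=1+\theta\Delta_k+O(\Delta_k^2)$. Then \eqref{E:second}, \eqref{E:first} and $\kappa\le\eta$ give
\[
M_{i+1}-M_i=\theta\kappa\big(\gamma_\theta D+O(\eta D)+O(M/\tau)\big).
\]
For small $\eta$ this implies \eqref{E:mono}.

Since $\sum_{i<j}\kappa/\tau_i\le\log\tau_0$, we get $M_j\le\tau_0^CM_0$ for $\theta=2$ and $M_j\ge\tau_0^{-C}M_0$ for $\theta=\frac12$. At the two ends, the bounds $x\ge\frac12$ and $0\le\ell\le2$ give
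\[
e^{\theta h^j_n}\le M_j\le Ce^{\theta h^j_n},\qquad e^{\theta\HL_{\tau_0}h^0(n)}\le M_0\le C\tau_0\,e^{\theta\HL_{\tau_0}h^0(n)} .
\]
Also $|\HL_{\tau_0}h^0-\HL_{\kappa j}h^0|\le2$. So $\theta=2$ gives the required upper bound on $h^j_n$, and $\theta=\frac12$ gives the lower bound.
\end{proof}

\subsection{Persistence of the dead time}

We must still exclude that spikes bunch together somewhere downstream. We do this by applying Proposition~\ref{prop:HL} at every scale. The idea of deducing a Lipschitz bound from approximation at all scales is borrowed from homogenization theory~\cite{AL}. At the smallest scale we use the discrete Hopf-Cole linearization, which goes back to Lax~\cite{Lax}.

\begin{prop}\label{prop:dead}
If $\eta$ is small enough and $x^0_n\ge3$ for all $n$, then $x^j_n\ge1$ for all $n$ and $j$.
\end{prop}

\begin{proof}
We will choose absolute constants $r_*$, $\tau_*$ and $\eta$, in this order. We prove by induction on $j$ that, for all $n$,
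\begin{equation}\label{E:ind}
x^j_n\ge1,\qquad h^j_n-h^j_{n-r}\ge3r-\sqrt r\quad\text{for all integers }r\ge r_* .
\end{equation}
This holds for $j=0$. Suppose that it holds for all $i<j$. Since $0<G<2$, we have $x^j_n\ge1-2\kappa\ge\frac12$. So Proposition~\ref{prop:HL} applies between any site $i<j$ and the site $j$. Moreover,
\begin{equation}\label{E:ind2}
h^i_n-h^i_{n-k}\ge3k-\sqrt k-2r_*\qquad\text{for all }k\ge0\text{ and }i<j .
\end{equation}

\smallskip\noindent\textbf{Long ranges.}
Let $r\ge r_*$. Suppose first that $\kappa j<r^3$. The increments of $\HL_{\kappa j}h^0$ are at least $3$, like those of $h^0$. Hence $h^j_n-h^j_{n-r}\ge3r-C\log r$.

If $\kappa j\ge r^3$, choose $i\geq0$ with $\tau=\kappa(j-i)\in[r^3,r^3+1]$, and let $q=3-1/(4\sqrt r)$. Since $\sqrt k\le k/(4\sqrt r)+\sqrt r$, inequality \eqref{E:ind2} gives $h^i_n-h^i_{n-k}\ge qk-3r$ for all $n$ and $k\geq0$. By \eqref{E:loc}, each maximizer $k$ for $\HL_\tau h^i$ satisfies either $k\le k_q$ or $(k-w_q\tau)^2\le Cr\tau$. In both cases $(k+1)/\tau\le w_q+C/r$. Now $\ell'$ is Lipschitz on $[w_3,\infty)$, so by \eqref{E:slope} the increments of $\HL_\tau h^i$ are at least $q-C/r$. Proposition~\ref{prop:HL} then gives
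\[
h^j_n-h^j_{n-r}\ge3r-\tfrac14\sqrt r-C\log r .
\]
If $r_*$ is large, the second inequality in \eqref{E:ind} follows in both cases.

\smallskip\noindent\textbf{Neighboring spikes.}
Let $\mathcal Th(n)=\log(e^{h_n}+\kappa e^{h_{n-1}})$. This map preserves order, and commutes with shifts of $n$ and with the addition of constants. So it is nonexpansive in the supremum norm and preserves lower bounds on increments. By \eqref{E:small}, $|h^{i+1}-\mathcal Th^i|\le2\eta\kappa$ for $i<j$. Therefore
\begin{equation}\label{E:T}
|h^j-\mathcal T^lh^{j-l}|\le2\eta\kappa l\qquad\text{for }l\le j .
\end{equation}
If $\kappa j\le\tau_*$, we take $l=j$ and get $x^j_n\ge3-4\eta\tau_*$.

Otherwise choose $l\le j$ with $\tau=\kappa l\in[\tau_*,\tau_*+1]$. With $Y_k=\exp(h^{j-l}_{n-k})$ and $b_k=\binom lk\kappa^k$, we have
\[
X:=\exp\big(\mathcal T^lh^{j-l}(n)\big)=\sum_{k=0}^lb_kY_k,\qquad X':=\exp\big(\mathcal T^lh^{j-l}(n-1)\big)=\sum_{k=0}^lb_kY_{k+1}.
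\]
The ratio $b_{k+1}/b_k=(\tau-\kappa k)/(k+1)$ is at least $4$ when $k+1\le\tau/5$. These indices contribute at most $X/4$ to $X'$. For $k\ge \bar k=\lceil\tau/6\rceil$ the ratio is at most $6$, and \eqref{E:ind2} gives $Y_k\le e^{2r_*-2(k-\bar k)}Y_{\bar k}$. Hence
\[
b_kY_{k+1}\le b_kY_k\le e^{2r_*}(6e^{-2})^{k-\bar k}X\qquad\text{for }k\ge\bar k .
\]
The remaining indices satisfy $k-\bar k\ge\tau/30-2$, and $6e^{-2}<1$. So they contribute at most $X/12$ if $\tau_*$ is large. Thus $X'\le X/3$, and \eqref{E:T} gives $x^j_n\ge\log3-4\eta(\tau_*+1)$. For small $\eta$ we conclude that $x^j_n\ge1$ in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HL}(b)]
By Proposition~\ref{prop:dead}, Propositions~\ref{prop:normal} and~\ref{prop:HL} apply for all $j$. By \eqref{E:beta},
\[
\psi_k(\kappa j)=\lambda\inf_{\alpha\ge T_0}[k\alpha+j\beta(\alpha)]-\lambda(kT_0+jL_0).
\]
So the conclusion of Proposition~\ref{prop:HL} becomes \eqref{E:HL} under the change of variables \eqref{E:scaling}.
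\end{proof}

\section{Filtering of stationary trains}\label{sec:filter}

Let the input be as in Theorem~\ref{thm:filter}. Write $G^j_n=G(x^j_n,z^j_{n-1})$ and $s^j_n=e^{-x^j_n}$. By \eqref{E:rec},
\begin{equation}\label{E:cons}
x^{j+1}_n=x^j_n+\kappa(G^j_n-G^j_{n-1}).
\end{equation}
The recursion commutes with shifts of $n$, and $G$ is bounded. Hence $(x^j_n,z^j_n)_n$ is stationary, $\EE x^j_n=q:=\lambda(\mu-T_0)\geq3$, and $V_j=\Var x^j_0$ is finite.

\subsection{Decrease of the variance}

\begin{prop}\label{prop:var}
If $\eta$ is smaller than an absolute constant, then $V_j-V_{j+1}\ge\frac\kappa4\,\EE(s^j_1-s^j_0)^2$.
\end{prop}

\begin{proof}
We drop the superscript $j$. Let $\Delta_n=x_{n+1}-x_n$ and $\mathcal B_n=\int_{x_n}^{x_{n+1}}(g(x_n)-g(p))\,dp$. Since $-g'(p)\ge\frac12e^{-p}$, we have $\mathcal B_n\ge\frac12\int_{x_n}^{x_{n+1}}(s_n-e^{-p})\,dp$. Evaluating this integral, first as it stands and then with an extra factor $e^{-p}\le1$, gives
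\begin{equation}\label{E:B}
\mathcal B_n\ge C^{-1}s_n\min(\Delta_n^2,|\Delta_n|),\qquad\mathcal B_n\ge\tfrac14(s_{n+1}-s_n)^2 .
\end{equation}
The function $g$ has a bounded primitive, so stationarity gives $\EE[g(x_n)\Delta_n]=\EE\mathcal B_n$.

Let $\zeta_n=z_{n-1}-\bar z(x_n)$. By \eqref{E:small} and \eqref{E:g},
\[
|G_n-g(x_n)|\le C\eta s_n|\zeta_n|,\qquad|\zeta_{n+1}|\le C\eta\big(|\zeta_n|+|s_{n+1}-s_n|\big).
\]
The second bound and stationarity give $\EE|\zeta_n|^2\le C\,\EE\mathcal B_n$. Hence $\EE(G_{n+1}-G_n)^2\le C\,\EE\mathcal B_n$. Treating $|\Delta_n|\le1$ and $|\Delta_n|>1$ separately in \eqref{E:B}, we also find $s_n|\zeta_n||\Delta_n|\le C(\mathcal B_n+|\zeta_n|^2)$. Hence $\EE[G_n\Delta_n]\ge(1-C\eta)\EE\mathcal B_n$. Squaring \eqref{E:cons} and shifting the index, we conclude that
\[
V_j-V_{j+1}=2\kappa\,\EE[G_n\Delta_n]-\kappa^2\,\EE(G_{n+1}-G_n)^2\ge\kappa\,\EE\mathcal B_n ,
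\]
and \eqref{E:B} finishes the proof.
\end{proof}

\subsection{From block averages to single intervals}

From now on $\eta$ is fixed, and constants may depend on the cell parameters and on the law of the input. Put $\tau=\kappa j$ and
\[
y^j_n=\HL_\tau h^0(n)-\HL_\tau h^0(n-1).
\]
The sequence $(x^j_n,y^j_n)_n$ is stationary. Let $K=\lceil j^{2/5}\rceil$, and let $\bar x^j,\bar y^j$ be the averages of $x^j_n,y^j_n$ over $1\le n\le K$. Proposition~\ref{prop:HL} gives
\begin{equation}\label{E:avg}
|\bar x^j-\bar y^j|\le CK^{-1}\log j=o(j^{-1/3}).
\end{equation}
We use Proposition~\ref{prop:var} to pass from these averages to single intervals. Define
\[
U_j=\Var\bar x^j,\qquad\Omega^j_n=\{x^j_n>j^{1/40}\}\cup\{\bar x^j>\tfrac1{40}\log j\},\qquad R_j=\max_{1\le n\le K}\EE\big[(x^j_n)^2\mathbf 1_{\Omega^j_n}\big].
\]
By \eqref{E:cons}, $x^{i+1}_n\le x^i_n+2\kappa e^{-x^i_n}$. So $\exp(x^i_n)$ grows by at most $1$ per site, and
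\begin{equation}\label{E:upper}
x^j_n\le x^0_n+\log j\qquad\text{for }j\ge2 .
\end{equation}

\begin{lem}\label{lem:block}
For each fixed $\omega\in(0,1)$, as $j\to\infty$,
\[
U_j\le V_j\le\max_{\omega j\le i\le j}(U_i+R_i)+O(1/j).
\]
\end{lem}

\begin{proof}
The lower bound follows from the identity
\begin{equation}\label{E:within}
V_j-U_j=\frac1K\sum_{n=1}^K\EE(x^j_n-\bar x^j)^2 .
\end{equation}
Let $m$ be an index at which $x^j_m$ is smallest in the block. Replacing $\bar x^j$ by $x^j_m$ can only increase the right side of \eqref{E:within}. On $\Omega^j_n$ we bound $(x^j_n-x^j_m)^2$ by $(x^j_n)^2$. Off $\Omega^j_n$ we have $s^j_m\ge j^{-1/40}$ and $0\le x^j_n-x^j_m\le j^{1/40}$, so that
\[
x^j_n-x^j_m\le Cj^{1/20}(s^j_m-s^j_n)\le Cj^{1/20}\sum_{k=1}^{K-1}|s^j_{k+1}-s^j_k| .
\]
Proposition~\ref{prop:var} now gives
\[
V_j\le U_j+R_j+Cj^{1/10}K^2\,\EE(s^j_1-s^j_0)^2\le U_j+R_j+Cj^{9/10}(V_j-V_{j+1}).
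\]
Let $b$ be the maximum in the statement. For $\omega j\le i<j$, this inequality and the monotonicity of $V_i$ give $(V_{i+1}-b)_+\le(1-C^{-1}j^{-9/10})(V_i-b)_+$. Iterating, $V_j\le b+C\exp(-C^{-1}(1-\omega)j^{1/10})$.
\end{proof}

We also need a bound on $y^j_0$ that is uniform in $j$. Let $x^*=\sup_{k\ge1}(h^0_0-h^0_{-k})/k$. By the maximal ergodic theorem, $x^*\in L^r$ whenever $x^0_0\in L^r$ with $r>1$. We claim that, for $\tau\geq1$,
\begin{equation}\label{E:dom}
0\le y^j_0\le2x^*+C .
\end{equation}
Indeed, let $k$ be a maximizer for $\HL_\tau h^0(0)$. If $k=0$, then $y^j_0\le x^0_0\le x^*$. If $k\ge1$, then $y^j_0\le\psi_k-\psi_{k-1}$ by \eqref{E:slope}. Comparing $k$ with $2k$ gives $(\psi_{2k}-\psi_k)/k\le(h^0_{-k}-h^0_{-2k})/k\le2x^*$. By \eqref{E:lip}, both $\psi_k-\psi_{k-1}$ and $(\psi_{2k}-\psi_k)/k$ equal $\log_+(\tau/k)+O(1)$. This proves \eqref{E:dom}.

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
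Part (a) is Proposition~\ref{prop:var}.

For (b), the ergodic theorem gives $\max_{0\le k\le3\tau+1}|h^0_0-h^0_{-k}-qk|=o(\tau)$ almost surely. By \eqref{E:loc}, the maximizers at $n=-1$ and $n=0$ satisfy $k/\tau\to w_q$. Then \eqref{E:slope} gives $y^j_0\to q$ almost surely, and also in $L^2$ by \eqref{E:dom}. Stationarity and \eqref{E:avg} now give $U_j\to0$.

By Chebyshev's inequality, $\PP(\Omega^j_n)\le Cj^{-1/20}+CU_j/\log^2j=o(1/\log^2j)$. Together with \eqref{E:upper} and the integrability of $(x^0_0)^2$, this gives $R_j\to0$. So $V_j\to0$ by Lemma~\ref{lem:block}. Since $F$ is a uniform contraction in $z$, it follows that $z^j_n\to\bar z(q)$ and $G^j_n\to g(q)$ in probability. These are the claims about the state and the delay.

Finally, a pattern of period $n_0$ becomes stationary after a uniformly distributed shift of the index. Each $x^j$ is positive and $n_0$-periodic with average $q$, so $x^j_n\le n_0q$. The Poincar\'e inequality on a cycle then gives $V_j\le C\,\EE(s^j_1-s^j_0)^2$, with $C$ independent of $j$. By Proposition~\ref{prop:var}, $V_j$ decays geometrically. Since $\max_n(x^j_n-q)^2\le n_0V_j$, the proof is complete.
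\end{proof}

\begin{rem}
In one experiment of~\cite{AM}, a pattern of three beats and a pause appears to travel unchanged from $S_3$ to $S_4$. Its intervals need not be in our range. For patterns that are, Theorem~\ref{thm:filter} shows that such persistence is only temporary. It can last a long time, since \eqref{E:cons} changes each $x_n^j$ by at most $2\kappa$ per site.
\end{rem}

\section{The cube-root law}\label{sec:chernoff}

\begin{proof}[Proof of Theorem~\ref{thm:chernoff}]
The $x^0_n$ are independent, with mean $q$ and standard deviation $\lambda\sigma$. Write $N=N_j$ and $\tau=\kappa j$. By \eqref{E:beta} we have $\beta''(\mu)=\lambda\kappa g''(q)$, and so
\begin{equation}\label{E:scales}
N^{3/2}=2\lambda\sigma g''(q)\tau,\qquad\frac N{g''(q)\tau}=\lambda\chi_j .
\end{equation}
Let $k(n)$ be the smallest maximizer for $\HL_\tau h^0(n)$. The first two steps concern only the variational problem, and follow the standard argument for cube-root asymptotics~\cite{KP}.

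\smallskip\noindent\textbf{Moment bounds.}
The process $d\mapsto h^0_{n-k_q-d}-h^0_{n-k_q}+qd$ is a centered two-sided random walk. By the inequalities of Doob and of Marcinkiewicz-Zygmund, its maximal modulus over $|d|\le D$ has $L^r$ norm at most $C_r\sqrt D$, for every $r\geq2$.

Suppose that $RN<|k(n)-k_q|\le2RN$, with $R$ larger than a suitable constant. By \eqref{E:loc} and \eqref{E:scales}, the walk then exceeds $C^{-1}R^2\sqrt N$ somewhere in $|d|\le2RN$. This has probability at most $C_rR^{-3r/2}$. Summing over dyadic ranges, we get
\begin{equation}\label{E:tail}
\PP\big(|k(n)-k_q|>RN\big)\le C_rR^{-r}\qquad\text{for all }R\geq1,\ r\geq2,
\end{equation}
uniformly in $n$ and in large $j$.

If $k(-1)$ and $k(0)$ both lie within $w_q\tau/2$ of $k_q$, then \eqref{E:slope} gives
\[
|y^j_0-q|\le C\tau^{-1}\big(1+|k(-1)-k_q|+|k(0)-k_q|\big).
\]
By \eqref{E:tail}, the probability of the complementary event decays faster than any power of $j$. On that event we use \eqref{E:dom}. Therefore
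\begin{equation}\label{E:mom}
\|y^j_0-q\|_{L^r}\le C_r\,j^{-1/3}\qquad\text{for all }r\geq2 .
\end{equation}

\smallskip\noindent\textbf{Limit of the variational problem.}
Let $S(m)=h^0_{m-k_q}-h^0_{-k_q}-qm$, a two-sided random walk whose law does not depend on $j$. Let $n=n_j$ be integers with $n_j/N\to\xi$. Substituting $k=k_q+n-m$ in the definition of $\HL_\tau$, we see that $m(n)=k_q+n-k(n)$ maximizes
\[
S(m)+\big[\psi_k-qk-\tau(\ell(w_q)-qw_q)\big].
\]
By Taylor's formula, the bracket equals $-(n-m)^2/(2g''(q)\tau)+o(\sqrt N)$, uniformly for $m/N$ in compact sets. Divide by $\lambda\sigma\sqrt N$ and put $m=sN$. By \eqref{E:scales} and Donsker's theorem, the resulting function of $s$ converges in law, locally uniformly, to $B(s)-(s-\xi)^2$. The convergence is joint for finitely many sequences $n_j$, with the same $B$.

The variables $m(n)/N$ are tight by \eqref{E:tail}, and each limiting function almost surely has a unique maximizer. So the maximizers converge jointly in law, that is, $(k_q-k(n_j))/N\to Z(\xi)$. We apply this to both $n_j-1$ and $n_j$. By \eqref{E:slope}, \eqref{E:scales} and $\ell''(w_q)=-1/g''(q)$,
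\begin{equation}\label{E:ylimit}
\frac{y^j_{n_j}-q}{\lambda\chi_j}\longrightarrow Z(\xi),\qquad\text{jointly in law for finitely many sequences }n_j .
\end{equation}

\smallskip\noindent\textbf{Return to the chain.}
Since $K=o(N)$, \eqref{E:ylimit} shows that $j^{1/3}(y^j_{n_j}-y^j_0)\to0$ in probability for every choice of $1\le n_j\le K$. By \eqref{E:mom}, the convergence also holds in $L^2$. Together with \eqref{E:avg}, this gives
\begin{equation}\label{E:flat}
\max_{0\le n\le K}\|y^j_n-\bar x^j\|_{L^2}=o(j^{-1/3}).
\end{equation}
It follows from \eqref{E:mom}--\eqref{E:flat} that $U_j\sim\lambda^2\chi_j^2\Var Z(0)$.

By \eqref{E:avg}, \eqref{E:upper}, \eqref{E:mom} and the moment assumption, $\max_n\PP(\Omega^j_n)$ decays faster than any power of $j$. Hence $R_j=O(1/j)$ by \eqref{E:upper} and the Cauchy-Schwarz inequality. Applying Lemma~\ref{lem:block} and letting $\omega\to1$, we obtain $V_j\sim U_j$. This is the claimed asymptotic formula for the variance.

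In particular, the right side of \eqref{E:within} is $o(j^{-2/3})$. By stationarity and \eqref{E:flat},
\[
\EE(x^j_0-y^j_0)^2=\frac1K\sum_{n=1}^K\EE(x^j_n-y^j_n)^2=o(j^{-2/3}).
\]
By stationarity again, $y$ may be replaced by $x$ in \eqref{E:ylimit}. Since $x^j_n-q=\lambda(I^j_n-\mu)$, the theorem follows.
\end{proof}

\section{Failure of filtering for a spiral sink}\label{sec:spiral}

\begin{proof}[Proof of Theorem~\ref{thm:spiral}]
By \eqref{H1}, the orbit of $E_A$ crosses $\Sigma$ transversally. So our assumptions give the conclusion of Lemma~\ref{lem:cell}(a), and $\partial_uL(0)=-\eps/A\ne0$ as before. Let $-\lambda\pm i\omega$ now denote the eigenvalues of the linearization $\mathcal J$. For small $y(0)$, variation of constants gives
\[
e^{-t\mathcal J}y(t)\longrightarrow y(0)+\int_0^\infty e^{-s\mathcal J}\mathcal N(y(s))\,ds=y(0)+O(|y(0)|^2).
\]
As in Lemma~\ref{lem:cell}(b), $e^{-t\mathcal J}\Phi_t(z)$ converges with all derivatives. Its limit is nonzero at $z=0$. Since $\mathcal J$ has no real eigenvector, it follows that
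\[
e^{\lambda t}\big(L(\Phi_t(z))-L_0\big)=a(z)\sin(\omega t+\vartheta(z))+o(1)\qquad\text{in }C^1,\text{ as }t\to\infty,
\]
with $a$ and $\vartheta$ smooth near $0$ and $a(0)\ne0$.

Fix a small closed disc $\mathcal U$ about $0$ on which $a\ne0$ and $|\vartheta-\vartheta(0)|<\frac12$. For every large integer $k$, the implicit function theorem gives a smooth function $\Theta_k$ on $\mathcal U$ such that
\[
L(\Phi_{\Theta_k(z)}(z))=L_0,\qquad|\omega\Theta_k(z)+\vartheta(0)-k\pi|\le1,\qquad|\nabla\Theta_k|\le C .
\]
The maps $F_k(z)=\Phi_{\Theta_k(z)}(z)$ tend to $0$ in $C^1$ as $k\to\infty$, and so do the maps $\Phi_t$ as $t\to\infty$. For $b\in\{0,1\}$, let $J_b$ be the set of $t$ with $|\omega t+\vartheta(0)-(k+b)\pi|\le1$. These two intervals are disjoint. Fix $k$ so large that they lie in $[T,\infty)$ and beyond $\max_{\mathcal U}L$, and that $F_k$, $F_{k+1}$ and the $\Phi_t$ with $t\in J_0\cup J_1$ are uniform contractions of $\mathcal U$.

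For each binary sequence $(b_n)$, there is a unique sequence in $\mathcal U$ with $z_n=F_{k+b_n}(z_{n-1})$. Put $I^0_n=\Theta_{k+b_n}(z_{n-1})\in J_{b_n}$. Then $z_n=\Phi_{I^0_n}(z_{n-1})$, so the points $E+z_n$ are the steady-state positions of $S_1$ just before its kicks. Every delay $L(z_n)$ equals $L_0$. Hence $t^1_n=t^0_n+L_0$, and by induction $t^j_n=t^0_n+jL_0$.

The map $(b_n)\mapsto(I^0_n)$ is continuous and commutes with the shift. So independent fair bits give a stationary ergodic input, and its variance is positive because $J_0\cap J_1=\emptyset$. The last assertion of the theorem follows from Lemma~\ref{lem:cell}(a) at $\eps=\eps_c$, by continuous dependence on $\eps$ and the local stability of $E$.
\end{proof}

\section{Conclusion / future work}\label{sec:conclusion}

Under \eqref{H1} and \eqref{H2}, and for input with dead time $T_*$, the chain transmits every spike and rearranges the spike times according to a variational principle built from its regular waves. For stationary ergodic input of finite variance, it preserves the firing rate and removes the variability of the intervals. For renewal input with finite moments, it does so at the rate $j^{-1/3}$ and with the statistics of Burgers turbulence. Just past the transition from a node to a spiral, suitably timed messages instead survive to any depth.

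The main open problem is to remove the dead time. For a true Poisson input, some kicks fail and others trigger canard trajectories, and such events may occur far down the chain. We expect the cube-root law to persist at low rates, with $\mu$ and $\sigma$ determined by the surviving spikes. Our approach would then require a central limit theorem for the number of survivors, which we do not have. A second problem is to describe the response to renewal input in the spiral regime, where the waves of Theorem~\ref{thm:spiral} suggest that the chain sorts the intervals into a discrete set of values.

\end{document}
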